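\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}

\title[Job granularity in a Processor Sharing queue]{On the effect of job granularity on sojourn times in the $G^{[X]}/M/1$ Processor Sharing queue}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We ask what happens in a Processor Sharing queue with batch arrivals and exponential jobs when the same work is divided into more jobs, every job being cut at the points of a Poisson process. Arrival times and batch sizes are arbitrary but independent of the service requirements, and batch sizes have finite mean. We prove that cutting leaves the distribution of the sojourn time of a typical job unchanged, whereas the sojourn time of a batch increases stochastically, up to the residual busy period. For i.i.d.\ geometric batch sizes independent of the arrival times, the sojourn time $W$ of a job is thus distributed as the sojourn time of a batch when each batch is served as a single job. The actual batch sojourn time then lies stochastically between $W$ and the maximum of a geometric number of independent copies of $W$, and both bounds are sharp over all arrival streams. The proofs rest on a representation of the queue in which all departure times are independent, given the workload of an auxiliary queue.
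\end{abstract}

\keywords{Batch arrivals; Processor sharing; Sojourn time; Conditional independence; Stochastic ordering.}

\maketitle

\section{Introduction}
\label{Sec:Intro}

We consider a server of unit speed whose capacity is divided equally among the jobs present, according to the Processor Sharing (PS) discipline. Jobs arrive in batches and have independent exponential service requirements with mean $1/\mu$. The arrival times and the batch sizes are independent of these requirements but may otherwise have any joint distribution. We call this system the $G^{[X]}/M/1$-PS queue. We write $W$ for the sojourn time of a typical job and $\Omega$ for that of a batch, which ends when the last job of the batch leaves.

Earlier work on batch PS queues mostly assumes Poisson arrivals. The conditional mean sojourn time of a job is studied in \cite{Klein71,ayesta}, and a branching process approach is developed in \cite{Grishechkin}. For geometric batches, $\P(B=b)=(1-q)q^{b-1}$, the distribution of $W$ is derived in \cite{GQS}. In the same model, Guillemin, Simonian, Nasri and Quintuna Rodriguez \cite{source} compute the Laplace transform and the mean of $\Omega$ by solving a partial differential equation and an infinite triangular system. Their sequel \cite{asymp} finds that the tails of $\Omega$ and $W$ have the same order. An approximation of $\Omega$ based on the residual busy period is proposed in \cite{itc31}. Roberts and Rossi \cite{RR} observe by simulation, for geometric batches of Weibull jobs, that the mean of $\Omega$ is smaller when the server is shared among batches rather than among jobs.

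The model of \cite{source} suggests a question which does not seem to have been raised. The total work of a geometric batch of exponential jobs is again exponential. Once its mean and the arrival rate are fixed, the parameter $q$ has no influence on the work offered to the server: it only says into how many jobs this work is divided. How do $W$ and $\Omega$ depend on this granularity? The answer is not apparent from the transforms. Nor is its direction obvious, since a batch with more jobs claims more of the server, but so do its competitors.

The question makes sense for any batch size. For $\nu\geq\mu$, cut every job at the points of an independent Poisson process with rate $\nu-\mu$, and treat the pieces as separate jobs of the same batch. This gives a $G^{[X]}/M/1$-PS queue with the same workload and with jobs of mean $1/\nu$. Denote its sojourn times by $W^{(\nu)}$ and $\Omega^{(\nu)}$. For a queue which is initially empty or in steady state, and a batch of finite mean size, we prove the following.
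\begin{itemize}
\item[\textbf{a)}] The distribution of $W^{(\nu)}$ does not depend on $\nu$ (Proposition~\ref{PropW}).
\item[\textbf{b)}] For each $x>0$ there is an explicit random variable $\Delta_x\in[0,\infty]$, not depending on $\nu$, such that
$$
\P(\Omega^{(\nu)}\leq x)=\E\left(e^{-\nu\Delta_x}\right).
$$
Hence $\Omega^{(\nu)}$ increases stochastically with $\nu$. Its limit is the residual busy period (Proposition~\ref{PropOmega}).
\item[\textbf{c)}] Let the batch sizes be i.i.d., geometric with parameter $q$ and independent of the arrival times. If $F$ is the sojourn time distribution obtained when each batch is served as a single job, then
\begin{equation}
\label{main}
\P(W\leq x)=F(x),\qquad \frac{(1-q)F(x)}{1-qF(x)}\leq\P(\Omega\leq x)\leq F(x)
\end{equation}
(Corollaries~\ref{CorW} and~\ref{CorOmega}). Both bounds are sharp over all arrival streams. The identity holds for every $q$ only if jobs are exponential (Proposition~\ref{PropConverse}).
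\end{itemize}
In particular, the job sojourn time in the model of \cite{GQS,source} is exactly that of an ordinary $M/M/1$-PS queue. Moreover, for exponential jobs, the ordering observed in \cite{RR} holds in distribution and for every arrival stream.

Our strategy is to remove the correlations between jobs instead of computing them. We show that the departure times of \emph{all} jobs can be realized as independent variables, conditionally on an auxiliary workload process which contains one additional job (Proposition~\ref{PropRep}). This yields a formula for the number of unfinished jobs of a batch in which the granularity enters only as a Laplace variable (Proposition~\ref{PropMaster}).

The representation draws on known ideas. For an isolated batch, it is the classical description of a density depending only on the largest coordinate as a mixture of uniform samples \cite[Section 3.3]{Mai}. A related duality for pure death processes, also without arrivals, is given in \cite[Theorem 3]{KY}. Our proof is an intertwining argument in the sense of \cite{RP}, and uses uniform levels as \cite{KR} does for branching processes. That exponential jobs leave a PS queue in random order is the basis of \cite{BBMN}.

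Section~\ref{Sec:Rep} fixes the notation and establishes the representation. The generating function of the number of unfinished jobs is obtained in Section~\ref{Sec:GF}. It is applied to jobs in Section~\ref{Sec:Job} and to batches in Section~\ref{Sec:Batch}. Section~\ref{Sec:Conclusion} concludes, and the Appendix contains the characterization of the exponential distribution.

\section{Notation and conditional independence of the departures}
\label{Sec:Rep}

\subsection{The tagged batch and the cutting of jobs}

Batch $j$ arrives at time $t_j$ and contains $B_j\geq1$ jobs. The sequence $(t_j)$ is non-decreasing and has finitely many terms in any bounded interval. The service requirements are i.i.d., exponential with rate $\mu$, and independent of $(t_j,B_j)_j$. We always assume that one of the following holds:
\begin{itemize}
\item there is a first batch, which finds the queue empty;
\item the sequence $(t_{j+1}-t_j,B_j)_{j\in\mathbb{Z}}$ is stationary and ergodic, it satisfies $\E(B_0)<\mu\,\E(t_1-t_0)<\infty$, and the queue is in steady state.
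\end{itemize}

We tag the batch with a given index and measure time from its arrival. Let $B$ be its size, with $\E(B)<\infty$, and let $T$ be its total work. If $K_x$ is the number of its jobs still present at time $x>0$, then $\{\Omega\leq x\}=\{K_x=0\}$, and the distribution of $W$ is defined by
\begin{equation}
\label{defW}
\P(W>x)=\frac{\E(K_x)}{\E(B)}.
\end{equation}
In steady state, this is the long-run fraction of jobs which stay longer than $x$.

The other batches are summarized by the process
$$
X_u=X_0+(\text{work arriving in }(0,u])-u,\qquad u\geq0,
$$
where $X_0\geq0$ is the unfinished work of the other batches at time $0$. This process has slope $-1$ and upward jumps. The workload equals $T+X_u$ until the end of the residual busy period
$$
\beta=\inf\{u>0:\ T+X_{u-}=0\}\in(0,\infty].
$$

\begin{lemma}
\label{LemCut}
Let $\nu\geq\mu$ and $q=1-\mu/\nu$. After cutting at rate $\nu-\mu$, a job becomes $k$ jobs with probability $(1-q)q^{k-1}$. The new system satisfies the above assumptions with $\nu$ in place of $\mu$, and it has the same pair $(T,X)$.
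\end{lemma}

\begin{proof}
View the requirement of a job as the first point of a Poisson process with rate $\mu$, and superpose the cuts. We obtain a Poisson process with rate $\nu$ in which each point is a cut with probability $q$, independently of the other points and of the gaps. The pieces are the gaps up to the first point which is not a cut. Given their number, they are therefore i.i.d.\ and exponential with rate $\nu$. Cutting changes neither the work of a batch nor the workload, since the discipline is work conserving.
\end{proof}

\subsection{An auxiliary workload}

In this subsection, the queue is initially empty and jobs $1,2,\ldots$ arrive at deterministic times $0\leq a_1\leq a_2\leq\cdots$, finitely many in any bounded interval. Equal times represent batches.

Define a process $V$ as follows. Just before time $0$, it is exponential with rate $\mu$. It decreases at unit speed, and it jumps upward by an exponential variable with rate $\mu$ for each arriving job. Whenever it reaches $0$, it is at once reset to an exponential variable with rate $\mu$. All these variables are independent. Thus $V$ is the workload of a queue which has the given arrivals and is supplied with an additional job whenever it would be empty. Its definition involves no departure times.

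\begin{prop}
\label{PropRep}
Given $V$, let $D_1,D_2,\ldots$ be independent, with
\begin{equation}
\label{hazard}
\P(D_i>t\mid V)=\exp\left(-\int_{a_i}^t\frac{du}{V_u}\right),\qquad t\geq a_i.
\end{equation}
Then $(D_i)$ has the joint distribution of the departure times in the PS queue with arrival times $(a_i)$ and i.i.d.\ exponential requirements with rate $\mu$.
\end{prop}

\begin{proof}
Let $U_1,U_2,\ldots$ be i.i.d.\ uniform variables on $(0,1)$, independent of $V$. We may take for $D_i$ the first time at which the level
$$
U_i(t)=U_i\exp\left(\int_{a_i}^t\frac{du}{V_u}\right)
$$
reaches $1$. Say that job $i$ is present when $a_i\leq t<D_i$, and give it the position $P_i=U_i(t)V_t\in(0,V_t)$. Between arrivals, $\log U_i(t)$ increases at rate $1/V_t$ and $\log V_t$ decreases at the same rate. The positions therefore do not move, and job $i$ leaves when $V$ comes down to $P_i$. In particular, $V$ is reset only when no job is present.

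For a set $J$ of $n\geq0$ jobs, let $\Gamma_J$ be the distribution of a configuration $(V,(P_i)_{i\in J})$ with density
\begin{equation}
\label{GammaJ}
\frac{\mu^{n+1}}{n!}e^{-\mu v}\qquad\text{on }\{v>0,\ 0<p_i<v\text{ for }i\in J\}.
\end{equation}
Equivalently, $V$ is a sum of $n+1$ independent exponential variables with rate $\mu$, and the levels $P_i/V$ are i.i.d., uniform and independent of $V$. Start from $\Gamma_J$. We have the three following properties.
\begin{enumerate}
\item The arrival of a job $i$ keeps the existing levels, adds an independent uniform level, and adds an independent exponential variable to $V$. It transforms $\Gamma_J$ into $\Gamma_{J\cup\{i\}}$.

\item Let a time $s$ elapse without arrivals. Given that no job has left, the configuration still has distribution $\Gamma_J$. For $n\geq1$, this is because replacing $v$ by $v+s$ multiplies \eqref{GammaJ} by a constant. For $n=0$, it is because $V$ is then the time to the next point of a Poisson process.

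\item Let $n\geq1$, let $I$ be the job with the largest position, and let $S=V-P_I$. Without arrivals, job $I$ is the first to leave, after time $S$. On $\{I=i\}$, the density of $(S,P_i,(P_k)_{k\neq i})$ is
$$
\frac1n\times\mu e^{-\mu s}\times\frac{\mu^{n}}{(n-1)!}e^{-\mu p_i},\qquad s>0,\quad 0<p_k<p_i\ \ (k\neq i).
$$
Hence $I$ is uniform on $J$, and $S$ is exponential with rate $\mu$ and independent of $I$. Given $(I,S)$, the configuration after the departure has distribution $\Gamma_{J\setminus\{I\}}$.
\end{enumerate}

Call arrivals and departures events, and treat simultaneous arrivals one by one. We claim that after each event, given the times and job labels of all events so far, the configuration has distribution $\Gamma_J$, where $J$ is the set of jobs present. This holds initially with $J=\emptyset$. Suppose that it holds after some event, and let $s\in[0,\infty]$ be the time to the next arrival. If $J\neq\emptyset$ and $S<s$, the next event is a departure and the claim is preserved by (3). Otherwise the next event, if any, is almost surely the arrival, and the claim is preserved by (2) and (1).

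It now follows from (3) that, between arrivals and whatever the past events, a non-empty set $J$ loses a uniformly chosen element at rate $\mu$. These are the transitions of the PS queue with exponential jobs.
\end{proof}

\section{Generating function of the number of unfinished jobs}
\label{Sec:GF}

We return to the tagged batch. For $x>0$ and $w>0$, set
\begin{equation}
\label{defY}
\xi_x(w)=\exp\left(-\int_0^x\frac{du}{(w+X_u)^+}\right),\qquad Y_x(w)=w\,\xi_x(w),
\end{equation}
with $1/0=\infty$ and $e^{-\infty}=0$. One may think of $Y_x(w)$ as what remains at time $x$ of an amount $w$ of fluid which is served in proportion to its share of the total work. Let $\ell_x=\max(0,-\inf_{u\leq x}X_u)$.

\begin{lemma}
\label{LemY}
The function $Y_x$ vanishes for $w\leq\ell_x$ and is an increasing bijection from $(\ell_x,\infty)$ onto $(0,\infty)$. It is convex and $1$-Lipschitz on $(0,\infty)$.
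\end{lemma}

\begin{proof}
If $w\leq\ell_x$, there is a first time $\tau\in(0,x]$ with $w+X_{\tau-}=0$. Just before $\tau$ we have $w+X_u=\tau-u$, so the integral in \eqref{defY} diverges and $Y_x(w)=0$.

If $w>\ell_x$, then $w+X_u$ is bounded away from $0$ on $[0,x]$, and $Y_x$ is positive and smooth at $w$. With $I_k(u)=\int_0^u(w+X_y)^{-k}dy$, we have
$$
\frac{Y_x'(w)}{Y_x(w)}=\frac1w+I_2(x)>0
$$
and
\begin{align*}
\frac{Y_x''(w)}{Y_x(w)}&=\left(\frac1w+I_2(x)\right)^2-\frac1{w^2}-2I_3(x)\\
&=2\int_0^x\left(\frac1w+I_2(u)-\frac1{w+X_u}\right)\frac{du}{(w+X_u)^2}.
\end{align*}
The function $u\mapsto1/(w+X_u)$ is at most $1/w$ at $u=0$. It has derivative $(w+X_u)^{-2}$ between arrivals, and its jumps are downward. It is thus at most $1/w+I_2(u)$, which gives $Y_x''(w)\geq0$.

As $w\downarrow\ell_x$, $Y_x(w)$ tends to $0$, by monotone convergence if $\ell_x>0$ and because $Y_x(w)\leq w$ if $\ell_x=0$. Hence $Y_x$ is convex on $(0,\infty)$ and tends to infinity. Finally, a convex function bounded above by $w$ cannot have a slope larger than $1$.
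\end{proof}

For $0\leq z<1$, define
\begin{equation}
\label{defDelta}
\Delta_x(z)=\inf\{g>0:\ (1-z)Y_x(T+g)\leq g\}\in[0,\infty].
\end{equation}
This variable is a function of $(T,X)$ only. By Lemma~\ref{LemY}, $g-(1-z)Y_x(T+g)$ is continuous and non-decreasing in $g$. For $g>0$, we therefore have
\begin{equation}
\label{equiv}
(1-z)Y_x(T+g)\leq g\quad\Longleftrightarrow\quad g\geq\Delta_x(z).
\end{equation}

\begin{prop}
\label{PropMaster}
In the $G^{[X]}/M/1$-PS queue of Section~\ref{Sec:Rep}, for $x>0$ and $0\leq z<1$,
\begin{equation}
\label{master}
\E\left(z^{K_x}\right)=\E\left(e^{-\mu\Delta_x(z)}\right).
\end{equation}
\end{prop}

\begin{proof}
Assume first that the queue is initially empty. Condition on all arrival times and batch sizes, with $B=b$, and on the number $n$ of other jobs present at time $0$. By the memoryless property, the residual requirements of these $n$ jobs, the requirements of the tagged jobs and those of later jobs are i.i.d.\ and exponential with rate $\mu$. Thus $T$ has the Gamma distribution with shape $b$ and rate $\mu$, and it is independent of $X$.

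From time $0$ on, the queue is that of Proposition~\ref{PropRep}, with $n+b$ arrivals at time $0$. Let $G$ be exponential with rate $\mu$ and independent of everything else. Until its first reset, $V$ is distributed as $G+T+X$, and the integral in \eqref{hazard} diverges at that reset. Proposition~\ref{PropRep} hence shows that $K_x$ is distributed as a binomial variable with $b$ trials and random success probability $\xi_x(T+G)$. Consequently,
$$
\E\left(z^{K_x}\right)=\E\left(\left[1-(1-z)\xi_x(T+G)\right]^b\right).
$$

By a standard property of Gamma variables, the ratio $R=G/(T+G)$ is independent of $T+G$, and $\P(R\geq r)=(1-r)^b$ for $0\leq r\leq1$. As $X$ is independent of $(T,G)$, this ratio is also independent of the pair $(T+G,X)$. It follows that
\begin{equation}
\label{ghost}
\E\left(z^{K_x}\right)=\P\big(R\geq(1-z)\xi_x(T+G)\big)=\P\big(G\geq(1-z)Y_x(T+G)\big).
\end{equation}
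By \eqref{equiv}, the last event is $\{G\geq\Delta_x(z)\}$. Integrating over $G$ and removing the conditioning gives \eqref{master}.

In steady state, there is almost surely an earlier batch which finds the queue empty \cite{Loynes}. If we start the queue empty $k$ batches before the tagged one, then $K_x$ and $(T,X)$ coincide with their steady state versions for all large $k$. Equation~\eqref{master} follows by bounded convergence.
\end{proof}

By Lemma~\ref{LemCut}, cutting does not alter $\Delta_x(z)$. Its only effect on the right-hand side of \eqref{master} is to replace $\mu$ by $\nu$. We exploit this fact first as $z\to1$ and then at $z=0$.

\section{Job sojourn time}
\label{Sec:Job}

\begin{prop}
\label{PropW}
In the $G^{[X]}/M/1$-PS queue of Section~\ref{Sec:Rep}, for all $\nu\geq\mu$ and $x>0$,
\begin{equation}
\label{tailW}
\P(W^{(\nu)}>x)=\frac1{\E(T)}\,\E\left(T\exp\left(-\int_0^x\frac{du}{(T+X_u)^+}\right)\right).
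\end{equation}
In particular, the distribution of $W^{(\nu)}$ does not depend on $\nu$.
\end{prop}

\begin{proof}
By Lemma~\ref{LemCut}, it is enough to take $\nu=\mu$. For $0<z<1$, the function $g-(1-z)Y_x(T+g)$ is non-positive at $g=0$ and has slope at least $z$, so $\Delta_x(z)$ is its unique zero. Since $Y_x(T)\leq Y_x(T+g)\leq Y_x(T)+g$, we obtain
$$
Y_x(T)\leq\frac{\Delta_x(z)}{1-z}\leq\frac{Y_x(T)}{z}\leq\frac Tz.
$$
Subtract both sides of \eqref{master} from $1$, divide by $1-z$ and let $z\uparrow1$. Dominated convergence gives $\E(K_x)=\mu\,\E(Y_x(T))$. As $\E(B)=\mu\,\E(T)$, Equation~\eqref{tailW} follows from \eqref{defW}.
\end{proof}

\begin{corol}
\label{CorW}
Let jobs be exponential with mean $1$, and let the batch sizes be i.i.d., geometric with parameter $q$ and independent of the arrival times. Let $F$ be the sojourn time distribution of the tagged customer in the PS queue where one job, exponential with rate $1-q$, arrives at each time $t_j$. Then $W$ has distribution $F$.
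\end{corol}

\begin{proof}
By Lemma~\ref{LemCut}, the first queue is obtained from the second by cutting, with $\mu=1-q$ and $\nu=1$.
\end{proof}

For Poisson arrivals with rate $\rho<1-q$ in steady state, $F$ is the classical sojourn time distribution of the $M/M/1$-PS queue \cite{Morrison}. As a check, the tail estimate of \cite{GQS}, recalled in \cite[Equation (2)]{asymp}, is indeed obtained from its case $q=0$ by replacing $\rho$ with $\rho/(1-q)$ and $x$ with $(1-q)x$. For renewal arrivals, the results of \cite{Ramaswami} on the $GI/M/1$-PS queue extend in the same way to geometric batches.

Corollary~\ref{CorW} is specific to exponential jobs, and this can be seen on an isolated batch. Served as a single job, such a batch has sojourn time $T$. The following converse is proved in Appendix~\ref{App}.

\begin{prop}
\label{PropConverse}
Consider a single batch in an otherwise empty PS queue. Let its size be geometric with parameter $q$, and let its jobs have i.i.d.\ requirements with a given distribution on $(0,\infty)$. If $W$ and $T$ have the same distribution for every $q\in(0,1)$, then the requirements are exponential.
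\end{prop}

\section{Batch sojourn time}
\label{Sec:Batch}

\subsection{Arbitrary batch sizes}

We write $\Delta_x=\Delta_x(0)$.

\begin{prop}
\label{PropOmega}
In the $G^{[X]}/M/1$-PS queue of Section~\ref{Sec:Rep}, for all $\nu\geq\mu$ and $x>0$,
\begin{equation}
\label{lapOmega}
\P(\Omega^{(\nu)}\leq x)=\E\left(e^{-\nu\Delta_x}\right).
\end{equation}
This probability is a completely monotone function of $\nu$. It decreases to $\P(\beta\leq x)$ as $\nu\to\infty$, and does so strictly if $\P(T<x<\beta)>0$. Moreover,
\begin{equation}
\label{genbounds}
\P(\Omega^{(\mu)}\leq x)^{\nu/\mu}\leq\P(\Omega^{(\nu)}\leq x)\leq\P(\Omega^{(\mu)}\leq x).
\end{equation}
\end{prop}

\begin{proof}
Equation~\eqref{lapOmega} is \eqref{master} at $z=0$, applied to the cut queue. It implies complete monotonicity and the upper bound in \eqref{genbounds}. The lower bound is Jensen's inequality for the convex function $y^{\nu/\mu}$.

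The limit of \eqref{lapOmega} is $\P(\Delta_x=0)$. By Lemma~\ref{LemY}, $\Delta_x=0$ if and only if $Y_x(T)=0$. This means that $T\leq\ell_x$, that is, $\beta\leq x$.

Finally, $\xi_x(w)=1-x/w+O(w^{-2})$ for large $w$, so $g-Y_x(T+g)$ tends to $x-T$ as $g\to\infty$. Thus $0<\Delta_x<\infty$ when $T<x<\beta$, which gives the strict decrease.
\end{proof}

Consider the stationary model of \cite{source} with a fixed load $\rho/(1-q)<1$. Proposition~\ref{PropOmega} shows that $(1-q)\Omega$ increases stochastically with $q$. It goes from the sojourn time in the $M/M/1$-PS queue with that load and unit service rate, at $q=0$, to the residual busy period of the same queue, as $q\to1$. The residual busy period used in \cite{itc31} is thus the exact limit for infinitely fine jobs. Meanwhile, the distribution of $(1-q)W$ does not move.

\subsection{Geometric batch sizes}

For a geometric batch, the convexity of $Y_x$ improves the lower bound in \eqref{genbounds}.

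\begin{prop}
\label{PropGeo}
Assume in addition that $T$ is exponential and independent of $X$. Let $\nu>\mu$, $q=1-\mu/\nu$ and $p=\P(\Omega^{(\mu)}\leq x)$. Then
\begin{equation}
\label{geobound}
\P(\Omega^{(\nu)}\leq x)\geq\frac{(1-q)p}{1-qp}.
\end{equation}
\end{prop}

\begin{proof}
Let $\alpha$ be the rate of $T$. By Lemma~\ref{LemY}, the inverse $Y_x^{-1}:(0,\infty)\to(\ell_x,\infty)$ is concave, and $Y_x^{-1}(g)\geq g$. By \eqref{equiv}, for $g>0$,
$$
H(g):=\P(\Delta_x>g)=\P\big(T+g>Y_x^{-1}(g)\big)=\E\left(e^{-\alpha(Y_x^{-1}(g)-g)}\right).
$$
The function $H$ is a mixture of positive log-convex functions. It is therefore positive and, by H\"older's inequality, log-convex. In addition, Equation~\eqref{lapOmega} reads
$$
\P(\Omega^{(\nu)}>x)=\int_0^\infty\nu e^{-\nu g}H(g)\,dg,
$$
and the same holds with $\mu$ in place of $\nu$. In particular $p<1$. Set $\theta=\mu p/(1-p)$, so that $1-p=\mu/(\mu+\theta)$ and
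\begin{equation}
\label{balance}
\int_0^\infty e^{-\mu g}\left(H(g)-e^{-\theta g}\right)dg=0.
\end{equation}

The function $\log H(g)+\theta g$ is convex and has a non-positive limit at $0$. There is hence some $g_0\in[0,\infty]$ such that $H(g)-e^{-\theta g}$ is non-positive for $g<g_0$ and non-negative for $g>g_0$. On both sides of $g_0$, we have
$$
e^{-\nu g}\left(H(g)-e^{-\theta g}\right)\leq e^{-(\nu-\mu)g_0}\,e^{-\mu g}\left(H(g)-e^{-\theta g}\right).
$$
Integrating and using \eqref{balance}, we get $\P(\Omega^{(\nu)}>x)\leq\nu/(\nu+\theta)$, which is \eqref{geobound}.
\end{proof}

\begin{corol}
\label{CorOmega}
Under the assumptions of Corollary~\ref{CorW}, the bounds in \eqref{main} hold for every $x>0$. Equivalently, in the usual stochastic order,
$$
W\leq_{st}\Omega\leq_{st}\max_{1\leq k\leq B}\widetilde W_k,
$$
where the $\widetilde W_k$ are independent copies of $W$, independent of the geometric variable $B$.
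\end{corol}

\begin{proof}
Take $\mu=1-q$ and $\nu=1$. Before cutting, the tagged batch is one exponential job, which is independent of $X$, and $\Omega^{(\mu)}$ has distribution $F$. Apply \eqref{genbounds} and \eqref{geobound}, and note that $\E(F(x)^B)=(1-q)F(x)/(1-qF(x))$.
\end{proof}

In terms of tails, Corollary~\ref{CorOmega} states that
$$
1\leq\frac{\P(\Omega>x)}{\P(W>x)}\leq\frac1{1-qF(x)}.
$$
This extends to all $x$ and all arrival streams the comparison made in \cite{asymp} for large $x$ and Poisson arrivals. The limiting ratio reported in the arXiv version of \cite{asymp} exceeds $1/(1-q)$. That value is incompatible with the above inequality, and already with the union bound $\P(\Omega>x)\leq\E(K_x)$.

\subsection{Sharpness of the bounds}

For an isolated batch, $\Omega^{(\nu)}=T$ for every $\nu$, so the upper bounds in \eqref{main} and \eqref{genbounds} are attained.

For the lower bounds, let a tagged batch of size $b$ arrive together with $n$ batches of size $1$, with no other arrivals. Fix $r\in(0,1)$ and take $x=rn/\mu$. Since $X_u=X_0-u$ and $\mu X_0/n\to1$ almost surely,
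$$
Y_x(w)=w\left(1-\frac{x}{w+X_0}\right)^+\longrightarrow(1-r)w\qquad\text{as }n\to\infty.
$$
Equation~\eqref{ghost} for the cut queue, in which $G$ has rate $\nu$, then gives
$$
\P(\Omega^{(\nu)}\leq x)\longrightarrow\P\big(rG\geq(1-r)T\big)=\left(1+\frac\nu\mu\,\frac{1-r}{r}\right)^{-b}.
$$
For $\nu=\mu$, the limit is $p=r^b$. If $b=1$, the limit for general $\nu$ is exactly the right-hand side of \eqref{geobound}. If instead $r=p^{1/b}$ and $b\to\infty$, it tends to $p^{\nu/\mu}$. The lower bounds in \eqref{main} and \eqref{genbounds} are therefore approached at every level $p\in(0,1)$.

\section{Conclusion}
\label{Sec:Conclusion}

The jobs of a PS queue with exponential requirements can be viewed as leaving independently, at rate $1/V_t$, where the auxiliary workload $V$ does not react to departures. This separates the work offered to the server from the way it is divided into jobs. Dividing it more finely by Poisson cuts has no effect on the sojourn time distribution of a typical job, and it stochastically delays every batch. Job sojourn times alone therefore cannot reveal the delay suffered by batches.

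Proposition~\ref{PropRep} describes all jobs jointly, but our comparisons concern one batch at a time. We do not know whether the vector of the sojourn times of all batches increases stochastically with $\nu$.

\appendix

\section{Proof of Proposition~\ref{PropConverse}}
\label{App}

Let $S_1,S_2,\ldots$ be the requirements. Write
$$
\P(S_1>x)=e^{-h(x)},\qquad A_k(x)=\P(S_1+\cdots+S_k\leq x).
$$
Let $M_b(x)$ be the mean number of jobs which have left by time $x$ when the batch has size $b$. By \eqref{defW}, the assumption reads
$$
(1-q)^2\sum_{b\geq1}q^{b-1}M_b(x)=(1-q)\sum_{b\geq1}q^{b-1}A_b(x),\qquad 0<q<1.
$$
Dividing by $(1-q)^2$ and identifying the coefficients, we obtain
\begin{equation}
\label{coeff}
M_b(x)=A_1(x)+\cdots+A_b(x),\qquad b\geq1.
\end{equation}

For $b=2$, the departures occur at times $2\min(S_1,S_2)$ and $S_1+S_2$. Equation~\eqref{coeff} thus gives
\begin{equation}
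\label{double}
h(x)=2h(x/2),\qquad x>0.
\end{equation}
Since $h(0+)=0$, the function $h$ is finite everywhere. Since it is non-decreasing, \eqref{double} also implies $h(x)\leq2h(1)x$ for $x\leq1$. Hence $A_1(x)=O(x)$ as $x\to0$.

Now fix any $b$. The first departure occurs at time $b\min(S_1,\ldots,S_b)$. A second departure by time $x$ requires two jobs of size at most $x$, which has probability $O(x^2)$. Likewise, $A_k(x)\leq A_1(x)^2=O(x^2)$ for $k\geq2$. Equation~\eqref{coeff} therefore yields $1-e^{-bh(x/b)}=1-e^{-h(x)}+O(x^2)$, that is,
$$
b\,h(x/b)=h(x)+O(x^2)\qquad\text{as }x\to0.
$$
Replace $x$ by $2^{-k}x$, multiply by $2^k$, use \eqref{double} and let $k\to\infty$. We find $b\,h(x/b)=h(x)$ for all $x>0$ and $b\geq1$. It follows that $h(x)=h(1)x$ for rational $x$, and for all $x$ by monotonicity. As $S_1$ is finite, $h(1)>0$, and $S_1$ is exponential. \qed

\end{document}
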